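\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\mathcal{R}_N}
\newcommand{\laug}{l_{\rm aug}}
\newcommand{\taug}{\hat\theta_{\rm aug}}
\newcommand{\Lip}{L_{\rm Lip}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Sample-Splitting Proof of the Learning Bound\\ for Recursive Time Series Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmenting a time series gives a learner more to train on, but it also moves the data away from their distribution. For the Recursive Interpolation Method (RIM), Aboussalah, Kwon, Patel, Chi and Lee express this trade-off as a bound on the excess risk in terms of an empirical Rademacher complexity. We give a short proof of their bound. It reads the Rademacher signs as a split of the sample into a training part and a test part, and it needs no ghost sample, no McDiarmid inequality and no union bound. The only concentration tool is Hoeffding's lemma. The proof attains the confidence term in the original statement, which the original proof misses by a factor of more than five, and the constant in this term is optimal. Their bound for neural networks follows in a few more lines. Their variance reduction theorem is false as stated, and we give a counterexample.
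\end{abstract}

\section{Introduction}

A model fitted to a few realizations of a time series tends to overfit them. RIM \cite{AKPCL} produces further realizations by replacing each value with a random convex combination of itself and the previously generated value. The central guarantee for this method is the learning bound \cite[Theorem 3.2]{AKPCL}. It bounds the excess risk of the augmented estimator, trained on $n$ series, by three terms: twice the Rademacher complexity of the augmented loss, the confidence term $\sqrt{2\log(2/\delta)/n}$, and a bias term that measures how far RIM moves the data.

The complexity in this bound is the \emph{empirical} one, computed on the observed sample. The usual route to such a bound has three stages. One concentrates a supremum around its mean with McDiarmid's inequality, bounds the mean with a ghost sample, and concentrates again to return to the observed sample. This route loses in the constant. The appendix of \cite{AKPCL} invokes it and arrives at $5\sqrt{2\log(4/\delta)/n}$ in place of the stated term.

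Our approach never passes to the mean. A vector of signs splits the sample into two parts. We choose a function using one part and test it on the other. For every sample, the uniform deviation is then at most twice the empirical complexity plus an average of hold-out errors. Each hold-out error involves one function at fresh points, so Hoeffding's lemma controls it.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[nosep]
\item We prove the learning bound \cite[Theorem 3.2]{AKPCL}, which we take as the main theorem of that paper, at full strength and with $\log(1/\delta)$ in place of $\log(2/\delta)$ (Theorem \ref{thm:main}). The proof is self-contained and replaces the three stages above by one pointwise inequality, (Eq.~\ref{eq:split}).
\item We deal briefly with the other theorems of \cite{AKPCL}:
\begin{itemize}[nosep]
\item The trajectory estimates and the bounds for neural networks follow from one recursion, without Taylor expansions (Theorems \ref{thm:char}, \ref{thm:net} and \ref{thm:netlearn}).
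\item The variance reduction claim \cite[Theorem 3.5]{AKPCL} cannot be proved, because RIM can increase the variance (Proposition \ref{prop:var}).
\end{itemize}
\item We show that the constant in the confidence term cannot be lowered.
\end{itemize}

\medskip
\noindent\textbf{Outline of the paper.}
Section \ref{sec:related} discusses earlier proofs and the ideas that we borrow. Section \ref{sec:theory} states the results, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app}. The proof of the main theorem is Appendix \ref{app:main}.

\section{Related Work}\label{sec:related}

\textbf{Learning Bounds for Augmentation.}
Chen, Dobriban and Lee \cite{CDL} treat augmentation by a group as empirical risk minimization for an averaged loss. They bound the bias of approximate invariance through a Lipschitz constant. We use this reduction, as does \cite{AKPCL}. Their analysis works with the Rademacher complexity averaged over samples, so it does not give the data-dependent bound considered here.

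\medskip
\noindent\textbf{Empirical Rademacher Complexity.}
Data-dependent bounds of this kind go back to \cite{Kol,BBL,BM}. The simplest earlier proof that we know is the three-stage one, found in \cite[Theorem 26.5]{SB}. For losses bounded by $1$, it gives the confidence term $5\sqrt{2\log(8/\delta)/n}$. Tighter bookkeeping lowers the factor $5$, but McDiarmid's inequality for the excess risk process already costs $\sqrt{2\log(1/\delta)/n}$, before the fluctuation of the complexity is paid for. Oneto et al.\ \cite{OGAR} improve the classical bounds by means of the self-bounding property, which calls for stronger concentration inequalities.

\medskip
\noindent\textbf{Sample Splitting.}
Comparing two halves of a sample is the idea behind the maximum discrepancy \cite{BBL,BM} and the permutational Rademacher complexity \cite{TZB}. Syrgkanis \cite{Syr} studies the hypotheses selected on half samples, using a ghost sample and Markov's inequality. Bounding an average of dependent sums by Jensen's inequality is Hoeffding's device for $U$-statistics \cite{Hoe}. Blum, Kalai and Langford \cite{BKL} apply such averaging to cross-validation. To our knowledge, the new points here are the pointwise inequality (Eq.~\ref{eq:split}) and the resulting constant.

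\section{Theoretical Framework}\label{sec:theory}

\subsection{Recursive Interpolation Method}

A sample $s=(x_0,\dots,x_d,y)$ consists of a series in $\R^{d+1}$ and a label in $\{0,\dots,k\}$. Let $\lambda=(\lambda_1,\dots,\lambda_d)$ have independent entries with law $\cD$ on $[0,1)$, and write $e=\E[\lambda_1]$. The augmented sample $s_\lambda$ has the label $y$ and the features
\begin{equation}\label{eq:rim}
x_{0,\lambda_0}=x_0,\qquad x_{j,\lambda_j}=(1-\lambda_j)x_j+\lambda_jx_{j-1,\lambda_{j-1}}\quad(1\le j\le d).
\end{equation}
The sample space $\cS$ is closed under this operation.

\medskip
\noindent\textbf{Notations.}
Let $s_0,\dots,s_N$ be independent samples with law $\cP$, and put $n=N+1$. We write $\cP f=\E_{s\sim\cP}[f(s)]$ and $\cP_nf=\frac1n\sum_{i=0}^Nf(s_i)$. For a loss $l(s,\theta)$ with $\theta\in\Theta$, let $\laug(s,\theta)=\E_\lambda[l(s_\lambda,\theta)]$. The parameters $\theta_*$, $\hat\theta$ and $\taug$ minimize $\cP l(\cdot,\theta)$, $\cP_nl(\cdot,\theta)$ and $\cP_n\laug(\cdot,\theta)$, respectively. As in \cite{AKPCL}, these minimizers are assumed to exist, and the complexity of a class $\cF$ is
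\[
\Rad(\cF)=\E_\epsilon\sup_{f\in\cF}\Bigl|\frac1n\sum_{i=0}^N\epsilon_if(s_i)\Bigr|.
\]
The expectation is over independent uniform signs $\epsilon_i$ only. We write $l\circ\Theta=\{l(\cdot,\theta):\theta\in\Theta\}$, and likewise for $\laug$. Throughout, $0<\delta<1$.

\subsection{Learning Bound in Terms of the Displacement}

For a given series, let $m=\max_j|x_j|$ and $m'=\max_j|x_j-x_{j-1}|$.

\begin{theorem}[Displacement of the trajectory]\label{thm:char}
Put $w_0=1$ and $w_i=1-\lambda_i$ for $i\ge1$. The following hold for $1\le j\le d$.
\begin{enumerate}[nosep]
\item[(1)] $x_{j,\lambda_j}=\sum_{i=0}^j\bigl(\prod_{r=i+1}^j\lambda_r\bigr)w_ix_i$.
\item[(2)] $|x_{j,\lambda_j}-x_j|\le2\lambda_jm$, and $\E_\lambda|x_{j,\lambda_j}-x_j|\le\min\bigl\{2em,\ \frac{e}{1-e}m',\ jem'\bigr\}$.
\end{enumerate}
\end{theorem}

This is \cite[Theorem 3.1]{AKPCL} with its indices corrected and $3em$ improved to $2em$. The proof also applies to vector-valued features, with any norm in place of $|\cdot|$.

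\begin{theorem}[Learning bound]\label{thm:main}
Let $l$ take values in $[0,1]$. Suppose that $|l(s,\theta)-l(s',\theta)|\le\Lip\norm{s-s'}$ for all $\theta$ and all $s,s'$ with the same label. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cP l(\cdot,\taug)-\cP l(\cdot,\theta_*)\le2\Rad(\laug\circ\Theta)+\sqrt{\frac{2\log(1/\delta)}{N+1}}+2\Lip\,\E_{s\sim\cP}\E_\lambda\norm{s_\lambda-s}.
\end{equation}
Moreover, for every sample,
\begin{equation}\label{eq:compare}
\Rad(\laug\circ\Theta)\le\Rad(l\circ\Theta)+\Lip\max_{0\le i\le N}\E_\lambda\norm{s_{i,\lambda}-s_i}.
\end{equation}
If $\norm{\cdot}\le\norm{\cdot}_1$, as holds for every $\ell_p$ norm, then every series satisfies $\E_\lambda\norm{s_\lambda-s}\le2mde$.
\end{theorem}

Since $\log(1/\delta)<\log(2/\delta)$, (Eq.~\ref{eq:main}) implies the strict inequality of \cite[Theorem 3.2]{AKPCL}. The comparison with the $\ell_1$ norm is also used there. Some normalization of this kind is necessary for the last assertion, since a norm can be rescaled.

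\subsection{Learning Bound for Neural Networks}

Let $y\in\{0,1\}$, and let $l$ be the cross entropy loss of a ReLU network with logit $g_\theta$. We write $\norm{\nabla g_\theta}$ for the Euclidean Lipschitz constant of $g_\theta$, that is, its largest gradient norm over the linear pieces. This is how we read the notation of \cite{AKPCL}, where $g_\theta$ is written as a single affine function. The velocity and acceleration matrices of a series have the entries
\[
A_{jr}=\frac{\partial x_{r,\lambda_r}}{\partial\lambda_j}\Big|_{\lambda=0},\qquad
(B_i)_{jr}=\frac{\partial^2x_{r,\lambda_r}}{\partial\lambda_i\,\partial\lambda_j}\Big|_{\lambda=0}\qquad(1\le i,j,r\le d).
\]

\begin{theorem}\label{thm:net}
For all $s$, $\lambda$ and $\theta$,
\[
|l(s_\lambda,\theta)-l(s,\theta)|\le\sqrt d\,\Bigl(\norm{A}_F+\sum_{i=1}^d\norm{B_i}_F\Bigr)\norm{\nabla g_\theta}.
\]
\end{theorem}

\begin{theorem}\label{thm:netlearn}
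Suppose also that $l\in[0,1]$ on $\cS$ and that $G=\sup_\theta\norm{\nabla g_\theta}$ is finite. Let $\mathcal A$ and $\mathcal B_i$ be the suprema of $\norm{A}_F$ and $\norm{B_i}_F$ over $\cS$, and put $\beta=\sqrt d\,(\mathcal A+\sum_i\mathcal B_i)\,G$. Then (Eq.~\ref{eq:main}) holds with last term $2\beta$, and (Eq.~\ref{eq:compare}) holds with last term $\beta$.
\end{theorem}

These are \cite[Theorems 3.3 and 3.4]{AKPCL}. The network enters only through its Lipschitz constant.

\subsection{Variance}

Theorem 3.5 of \cite{AKPCL} asserts that $\sqrt n(\hat\theta-\theta_*)$ and $\sqrt n(\taug-\theta_*)$ are asymptotically normal, with covariances satisfying $\operatorname{tr}\Sigma_{\rm aug}\le\operatorname{tr}\Sigma_0$. It assumes a regular loss and a sample space that is a countable disjoint union of augmented sample spaces $\{s_\lambda:\lambda\in[0,1)^d\}$.

\begin{proposition}\label{prop:var}
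\leavevmode
\begin{enumerate}[nosep]
\item[(1)] Under these assumptions it can happen that $\Sigma_{\rm aug}=4\Sigma_0>0$.
\item[(2)] If $s\sim\cP$ is independent of $\lambda$ and $s_\lambda$ also has law $\cP$, then $s_\lambda=s$ almost surely.
\end{enumerate}
\end{proposition}

The argument in \cite{AKPCL} treats the average over $\lambda$ as a conditional expectation under $\cP$. This is valid for a compact group that preserves $\cP$, as in \cite{CDL}, but it forces $s_\lambda$ to have law $\cP$. By (2), adding that hypothesis makes RIM the identity, and the two estimators then solve the same problem. None of this affects Theorem \ref{thm:main}.

\section{Examples}\label{sec:examples}

\textbf{Example 1: The confidence term is optimal.}
Take series that are constant in time, so that $s_\lambda=s$. Let $\Theta=\{0,1\}$ and $l(s,\theta)=\mathbf 1\{y\ne\theta\}$, where $y\in\{0,1\}$ equals $1$ with probability $(1-t)/2$ and $0<t<1$. The parameter $1$ has excess risk $t$, and $\Rad(\laug\circ\Theta)\le2/\sqrt n$. For $n=2r+1$, this parameter is selected with probability at least
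\[
\binom n{r+1}2^{-n}(1-t)^{r+1}(1+t)^r\ge\frac{1-t}{n+1}\,(1-t^2)^{n/2}.
\]
Given $0<c<c'<\sqrt2$, choose $t$ so small that $\sqrt{1-t^2}>\exp(-t^2/c'^2)$, and put $\delta=2\exp(-nt^2/c'^2)$. For large odd $n$ the probability above exceeds $\delta$, while
\[
2\Rad(\laug\circ\Theta)+c\sqrt{\log(2/\delta)/n}\le4/\sqrt n+ct/c'<t.
\]
So the constant $\sqrt2$ cannot be replaced by $c$, even with $\log(2/\delta)$ in the bound.

\medskip
\noindent\textbf{Example 2: RIM can increase the variance.}
Take $d=1$, a single label, and $\cD$ uniform. Let $\cP$ be uniform on the two series $\pm(3,1)$. Let $\cS$ be the disjoint union of their augmented sample spaces, which are $\{(3,x):1\le x<3\}$ and its negative. Put $\Theta=(-3,3)$ and $l(s,\theta)=(\theta-x_1)^2/36$.

This loss is smooth, bounded and Lipschitz, and it obeys the uniform law of large numbers. The risk is $(\theta^2+1)/36$, which has a unique nondegenerate minimum at $\theta_*=0$. Thus the regularity conditions of \cite{AKPCL} hold. On the support of $\cP$ we have $x_{1,\lambda_1}=(1+2\lambda_1)x_1$, whose mean over $\lambda_1$ is $2x_1$. Hence $\hat\theta$ is the average of $n$ independent signs and $\taug=2\hat\theta$. The central limit theorem gives $\Sigma_0=1$ and $\Sigma_{\rm aug}=4$.

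\section{Conclusion}\label{sec:conclusion}

The learning bound for RIM follows from one inequality about splits of the sample and from Hoeffding's lemma. This argument uses fewer tools than the standard one and gives the optimal constant in the confidence term. Its main step does not depend on time series, so it applies to empirical risk minimization with any bounded loss. A guarantee of smaller variance for RIM would need hypotheses different from those of \cite{AKPCL}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:char}}

Part (1) is (Eq.~\ref{eq:rim}) unrolled. For (2), put $u_j=x_{j,\lambda_j}-x_j$ and $\Delta_j=x_{j-1}-x_j$. Then $u_0=0$ and
\begin{equation}\label{eq:rec}
u_j=\lambda_j(x_{j-1,\lambda_{j-1}}-x_j)=\lambda_j(u_{j-1}+\Delta_j).
\end{equation}
Each augmented feature is a convex combination of original features. The first expression therefore gives $|u_j|\le2\lambda_jm$, and so $\E|u_j|\le2em$. Since $\lambda_j$ is independent of $u_{j-1}$, the second expression gives $\E|u_j|\le e(\E|u_{j-1}|+m')$. Hence $\E|u_j|\le(e+\dots+e^j)m'$, which yields the other two bounds. \qed

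\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Hoeffding's lemma \cite{Hoe}: if $Y\in[0,1]$ and $v\in\R$, then $\E\exp(v(Y-\E Y))\le\exp(v^2/8)$. Indeed, the logarithm of the left side vanishes at $v=0$ together with its derivative. Its second derivative is the variance of $Y$ under a tilted law, so it is at most $1/4$.

\begin{lemma}[Sample splitting]\label{lem:split}
Let $\cF$ be a countable class of measurable functions with values in $[0,1]$, let $h$ be a fixed such function, and let $t>0$. With probability at least $1-\exp(-nt^2/2)$,
\[
\sup_{f\in\cF}(\cP-\cP_n)(f-h)\le2\Rad(\cF)+t.
\]
\end{lemma}

\begin{proof}
We may assume that $\cF$ is finite. Indeed, if finite classes $\cF_j$ increase to $\cF$, the events $\{\max_{f\in\cF_j}(\cP-\cP_n)(f-h)>2\Rad(\cF)+t\}$ increase to the failure event for $\cF$. Each of them lies in the failure event for $\cF_j$.

For $I\subseteq\{0,\dots,N\}$, set $\epsilon_i=-1$ on $I$ and $\epsilon_i=1$ off $I$. Let $f_I$ be the first maximizer, in a fixed ordering of $\cF$, of
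\[
T_I(f)=(n-|I|)\,\cP f-\sum_{i\in I}f(s_i).
\]
Note that $f_I$ depends only on $(s_i)_{i\in I}$. Define
\[
X_I=\sum_{i\in I}\bigl(h(s_i)-\cP h\bigr)+\sum_{i\notin I}\bigl(\cP f_I-f_I(s_i)\bigr).
\]
For every $f\in\cF$, the inequality $T_I(f)\le T_I(f_I)$ can be rewritten as
\[
T_I(f)+\sum_{i\in I}\bigl(h(s_i)-\cP h\bigr)\le\sum_{i=0}^N\epsilon_if_I(s_i)+X_I.
\]
Average this over all $2^n$ sets $I$, and let $\bar X$ be the average of the $X_I$. Each index lies in half of the sets, and the signs are uniform. So for every sample and every $f\in\cF$,
\begin{equation}\label{eq:split}
\frac n2\,(\cP-\cP_n)(f-h)\le n\,\Rad(\cF)+\bar X.
\end{equation}

Now fix $I$. Given $(s_i)_{i\in I}$, the function $f_I$ is fixed and the remaining samples are independent with law $\cP$. Apply Hoeffding's lemma conditionally to the $n-|I|$ terms of the second sum in $X_I$, and then to the $|I|$ terms of the first sum. This gives $\E\exp(vX_I)\le\exp(nv^2/8)$. By convexity of the exponential, the same bound holds for $\bar X$. Markov's inequality with $v=2t$ yields
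\[
\mathbb P(\bar X>nt/2)\le\exp(-nt^2+nt^2/2)=\exp(-nt^2/2).
\]
Together with (Eq.~\ref{eq:split}), this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $f_\theta=\laug(\cdot,\theta)$. The functions $l(\cdot,\theta)$ are bounded and uniformly Lipschitz on a separable space, so each is a pointwise limit of a sequence from one countable subfamily. By dominated convergence, the corresponding sequences also approximate $f_\theta$ pointwise and approximate $\cP f_\theta$. All suprema over $\Theta$ below are therefore countable suprema, and Lemma \ref{lem:split} applies to $\laug\circ\Theta$. Let
\[
b(s)=\sup_\theta|f_\theta(s)-l(s,\theta)|\le\Lip\,\E_\lambda\norm{s_\lambda-s}.
\]
Since $\cP_nf_{\taug}\le\cP_nf_{\theta_*}$, we have
\[
\cP l(\cdot,\taug)-\cP l(\cdot,\theta_*)\le\cP(f_{\taug}-f_{\theta_*})+2\cP b\le(\cP-\cP_n)(f_{\taug}-f_{\theta_*})+2\cP b.
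\]
Lemma \ref{lem:split} with $h=f_{\theta_*}$ and $t=\sqrt{2\log(1/\delta)/n}$ now gives (Eq.~\ref{eq:main}).

Replacing $l(\cdot,\theta)$ by $f_\theta$ changes each signed average by at most $\cP_nb\le\max_ib(s_i)$. This gives (Eq.~\ref{eq:compare}). Finally, Theorem \ref{thm:char} gives $\E_\lambda\norm{s_\lambda-s}_1=\sum_{j=1}^d\E|u_j|\le2mde$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:net} and \ref{thm:netlearn}}

Unrolling (Eq.~\ref{eq:rec}) gives $u_r=\sum_{j=1}^r\lambda_j\cdots\lambda_r\,\Delta_j$. Hence $|u_r|\le\sum_{j=1}^d|\Delta_j|$. The same formula shows that $A_{dd}=\Delta_d$ and that $(B_i)_{i+1,i+1}=\Delta_i$ for $i<d$. Therefore
\[
\norm{s_\lambda-s}_2\le\sqrt d\,\sum_{j=1}^d|\Delta_j|\le\sqrt d\,\Bigl(\norm{A}_F+\sum_{i=1}^d\norm{B_i}_F\Bigr).
\]
As a function of the logit $z$, the cross entropy is $\log(1+\exp z)-yz$, whose derivative lies in $[-1,1]$. So $l(\cdot,\theta)$ is $\norm{\nabla g_\theta}$-Lipschitz in the features, and Theorem \ref{thm:net} follows. Theorem \ref{thm:netlearn} is Theorem \ref{thm:main} for the Euclidean norm and $\Lip=G$, combined with the last display. \qed

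\subsection{Proof of Proposition \ref{prop:var}}

Part (1) is Example 2. Part (2) is clear if $e=0$, so let $e>0$. We show by induction on $j$ that $x_j=x_0$ almost surely. If $x_0=\dots=x_{j-1}$ almost surely, then (Eq.~\ref{eq:rim}) gives
\[
|x_{j,\lambda_j}-x_{0,\lambda_0}|=(1-\lambda_j)\,|x_j-x_0|\le|x_j-x_0|.
\]
The two ends of this inequality have the same law by hypothesis. Taking expectations of their arctangents shows that they agree almost surely, so $\lambda_j|x_j-x_0|=0$ almost surely. Since $\lambda_j$ is independent of $s$ and is positive with positive probability, $x_j=x_0$ almost surely. Thus the series is almost surely constant, and RIM fixes constant series. \qed

\end{document}
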